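# The Exact Wasserstein Exponent of Fitted Distributional Evaluation with Vector Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional off-policy evaluation asks for the law of the discounted return under a target policy. For $d$-dimensional rewards, the known root-$N$ Wasserstein guarantees for fitted distributional evaluation (FDE) assume a Bellman-complete model with uniformly bounded Coulomb energies or density norms. This work determines the best possible exponent at every finite Markov decision process with bounded rewards. Let $D_q$ be the smallest $L^q$ dimension of the return laws. The local minimax exponent in Wasserstein-1 distance is the largest $\theta\le 1/2$ with $\theta\,(d-D_{1/(1-\theta)})\le 1$, and FDE attains it without tuning. The exponent is $1/2$ exactly when $D_2\ge d-2$, so finite Coulomb energy is necessary except at this endpoint. We also prove that rewards which give no mass to hyperplanes force $D_2=d$. Such rewards yield a root-$N$ rate in every dimension and for every positive discount factor. For sparse rewards we obtain the exponent in closed form.

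## 1 Introduction

Distributional reinforcement learning [1] studies the whole law of the return. With vector rewards, this law records the dependence between several objectives. A bound in Wasserstein-1 distance then controls the expectation of every Lipschitz utility at once.

This paper concerns the number of offline samples needed for such a bound in a finite Markov decision process (MDP). For scalar rewards, $N$ samples give an error of order $N^{-1/2}$ [13, 20]. For rewards in $\mathbb R^d$ with $d\ge3$, the worst-case error is at least of order $N^{-1/d}$, because a one-step MDP can encode an arbitrary distribution [2, 17]. Existing multivariate results avoid this obstacle in two ways. Some use the weaker maximum mean discrepancy (MMD) [8, 18]. Others assume a Bellman-invariant class of regular or low-complexity laws [10, 19].

The closest work is that of Hong, Wang, Qi and Wong [5], who develop FDE for general functional Bregman divergences. Their Theorem 3.3 and Table 1 give the tabular rate $N^{-1/(2p)}$ in Wasserstein-$p$ distance, up to logarithms. For $d\ge2$ and bounded returns, the weakest regularity under which they obtain it is a uniform bound on Coulomb energy over a complete model and its backups. This leaves open whether such regularity is needed, which MDPs have it, and what rate is possible without it.

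Several of our ideas have precedents. Convolution with a Gaussian gives parametric Wasserstein rates [4], and convolution structure gives root-$N$ density estimators for linear processes [14]. Our smoothing measure is the return law itself, which can be singular. An optimization over Rényi orders in $[1,2]$, similar to ours, determines the exponent of soft covering [9]. We establish the existence of $L^q$ dimensions by the submultiplicativity method of Peres and Solomyak [12].

We make three contributions, all new to our knowledge. (1) *An exact exponent for every finite MDP:* We express the local minimax exponent through the $L^q$ dimensions of the return. FDE attains it, and no estimator improves it. See Theorem 3.1; (2) *Sharpness of the Coulomb condition:* The exponent $1/2$ is attainable if and only if $D_2\ge d-2$. See Corollary 3.2; (3) *Regularity at every discount factor:* Only reward mass lying on hyperplanes can slow down estimation, and we bound its effect sharply. No density, Fourier decay or mixing is assumed. See Theorem 3.3.

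## 2 Fitted distributional evaluation with vector rewards

Fix finite state and action spaces $\mathcal S,\mathcal A$, a target policy $\pi$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A kernel $P$ assigns to each $(s,a)$ a joint law $P(\cdot\mid s,a)$ of the reward $R\in[0,1]^d$ and the next state. Let $\Upsilon_P(s,a)$ be the law of $Z=\sum_{t\ge0}\gamma^tR_t$ started at $(s,a)$, and let
$$\kappa_{P,s}=\sum_a\pi(a\mid s)\Upsilon_P(s,a).$$
These laws belong to the set $\mathcal P$ of probability measures on $[0,H]^d$.

The data are $N$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\rho$ and $(r_i,s_i')\sim P(\cdot\mid s_i,a_i)$. We assume $p_{\min}=\min_{s,a}\rho(s,a)>0$. We write $\mathbb W_p$ for the Euclidean Wasserstein-$p$ distance and $\mathbb W_{p,\infty}$ for its maximum over state-action pairs.

Let $\mathcal B(P,\varepsilon)$ be the set of kernels within total variation $\varepsilon$ of $P$ at every $(s,a)$. The local minimax risk is
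$$\mathcal R_N(P,\varepsilon)=\inf_{\hat\Upsilon}\ \sup_{P'\in\mathcal B(P,\varepsilon)}\mathbb E_{P'}\,\mathbb W_{1,\infty}(\hat\Upsilon,\Upsilon_{P'}).$$
The infimum is over all estimators with values in $\mathcal P^{\mathcal S\times\mathcal A}$. They may be randomized and may depend on $P$ and $\varepsilon$.

### 2.1 The algorithm

The backup $\Psi_\pi(r,s',\Upsilon)$ is the law of $r+\gamma Z'$ with $Z'\sim\sum_{a'}\pi(a'\mid s')\Upsilon(s',a')$. From any $\Upsilon_0\in\mathcal P^{\mathcal S\times\mathcal A}$, FDE computes
$$\Upsilon_t=\arg\min_{\Upsilon\in\mathcal M}\sum_{i=1}^N\mathfrak d\{\Upsilon(s_i,a_i),\Psi_\pi(r_i,s_i',\Upsilon_{t-1})\},\qquad t=1,\dots,T.$$
We use the full tabular model $\mathcal M=\mathcal P^{\mathcal S\times\mathcal A}$. The discrepancy $\mathfrak d$ is any functional Bregman divergence on $\mathcal P$ in the sense of [5], such as the energy distance.

For these divergences, the expected objective is uniquely minimized by the mean backup [5, Theorem 2.4]. Applying this to the empirical law of the data gives $\Upsilon_t=\hat{\mathcal T}\Upsilon_{t-1}$, where $\hat{\mathcal T}\Upsilon(s,a)$ is the average of the backups observed at $(s,a)$. At unvisited pairs we take the point mass at zero. Our question is the following.

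> *How fast can $\Upsilon_P$ be estimated near a given kernel $P$, and does FDE attain that rate?*

### 2.2 A motivating error decomposition

Like any distributional Bellman operator, $\hat{\mathcal T}$ is a $\gamma$-contraction in $\mathbb W_{p,\infty}$ [1; 5, Section 2.3]. The triangle inequality and induction give
$$\mathbb W_{p,\infty}(\Upsilon_T,\Upsilon_P)\le H\,\mathbb W_{p,\infty}(\hat{\mathcal T}\Upsilon_P,\Upsilon_P)+\gamma^TH\sqrt d. \tag{1}$$
The sampling error in (1) is evaluated at the true return law. The iterates therefore need no regularity and may be atomic.

The measure $\hat{\mathcal T}\Upsilon_P(s,a)$ averages about $N$ random translates of rescaled return laws. As a heuristic, suppose these laws are spread evenly over $D$-dimensional sets. The $\delta$-neighborhoods of the translates begin to fill space when $N\delta^{d-D}\approx1$, which suggests an error of $N^{-1/(d-D)}$. Thus a high-dimensional return helps, in contrast with ordinary empirical measures [17]. Return laws are usually uneven, and a small concentrated part can dominate the error. This calls for a family of dimensions.

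### 2.3 $L^q$ dimensions of the return

Let $\mathcal G_\delta$ be the partition of $\mathbb R^d$ into cubes $\delta(z+[0,1)^d)$, $z\in\mathbb Z^d$. Throughout, $\theta\in[0,1)$ and $q=1/(1-\theta)$. For a probability measure $\nu$, or a random vector with that law, define
$$\|\nu\|_{q,\delta}=\Big(\sum_{Q\in\mathcal G_\delta}\nu(Q)^q\Big)^{1/q},\qquad L_\theta(\nu,\delta)=\delta^{-d\theta}\|\nu\|_{q,\delta}.$$
The second quantity is the $L^q$ norm of the histogram of $\nu$.

**Definition 2.1.** Set
$$\varphi_P(\theta)=\lim_{\delta\to0}\frac{\log\max_sL_\theta(\kappa_{P,s},\delta)}{\log(1/\delta)},\qquad \theta_*(P)=\max\{\theta\in[0,\tfrac12]:\varphi_P(\theta)\le1\}.$$
For $q>1$, define $D_q$ by $\varphi_P(\theta)=\theta(d-D_q)$.

Thus $D_q$ is the smallest of the usual lower $L^q$ dimensions of the laws $\kappa_{P,s}$. The number $D_2$ is their smallest correlation dimension. The next lemma, proved in Appendix A.1, justifies the definition.

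**Lemma 2.2.** The limit $\varphi_P$ exists, is convex, and satisfies $0\le\varphi_P(\theta)\le d\theta$. For every $\theta$ and $b>\varphi_P(\theta)$, there are $\varepsilon,C>0$ such that
$$L_\theta(\kappa_{P',s},\delta)\le C\delta^{-b}\quad\text{for all }P'\in\mathcal B(P,\varepsilon),\ s\in\mathcal S,\ 0<\delta\le H.$$

## 3 Theoretical results

Section 3.1 identifies $\theta_*$ as the statistical exponent. Section 3.2 bounds it directly in terms of the rewards.

### 3.1 The exact exponent for general rewards

**Theorem 3.1.** Let $P$ be any kernel.

(a) Let $p\ge1$ and $\theta\in(0,1/2]$ satisfy $\varphi_P(\theta)<p$. There are $\varepsilon,C>0$, independent of $N$ and $\rho$, such that FDE with $T\ge\log_{1/\gamma}N$ satisfies
$$\sup_{P'\in\mathcal B(P,\varepsilon)}\mathbb E_{P'}\,\mathbb W_{p,\infty}(\Upsilon_T,\Upsilon_{P'})\le C\,(Np_{\min})^{-\theta/p}.$$

(b) For every $\varepsilon>0$ and $\theta>\theta_*(P)$, we have $\mathcal R_N(P,\varepsilon)\ge N^{-\theta}$ for all large $N$.

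See Appendices A.2 and A.3 for the proofs. Convexity gives $\varphi_P(\theta)<1$ whenever $\theta<\theta_*$, so the two parts match:
$$\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{-\log\mathcal R_N(P,\varepsilon)}{\log N}=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{-\log\mathcal R_N(P,\varepsilon)}{\log N}=\theta_*(P).$$

**Corollary 3.2.** We have $\theta_*=1/2$ if and only if $D_2\ge d-2$. If $D_2<d-2$, then
$$\frac1{d-D_2}\le\theta_*\le\frac{D_2+2}{2d}<\frac12. \tag{2}$$
If $D_2>d-2p$, FDE has expected $\mathbb W_{p,\infty}$-error $O(N^{-1/(2p)})$.

*Proof.* The first and last claims follow from $\varphi_P(1/2)=(d-D_2)/2$. For $\theta\le1/2$, convexity gives $\varphi_P(\theta)\le\theta(d-D_2)$. Also $\|\nu\|_{q,\delta}\ge\|\nu\|_{2,\delta}$, which gives $\varphi_P(\theta)\ge d\theta-D_2/2$. These two bounds imply (2). ∎

To compare with [5], let $d\ge3$ and write $\mathcal E(\nu)=\iint|x-y|^{2-d}\,d\nu(x)\,d\nu(y)$ for the Coulomb energy. If a complete model has bounded energies, then so does $\Upsilon_P$. Indeed, exact Bellman iterates stay in the model and converge weakly to $\Upsilon_P$, and $\mathcal E$ is lower semicontinuous. Since $\|\nu\|_{2,\delta}^2\le(\sqrt d\,\delta)^{d-2}\mathcal E(\nu)$, their hypothesis implies $D_2\ge d-2$.

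Corollary 3.2 shows that, for $p=1$, no estimator extends their rate below this threshold. Above the threshold, neither a model with bounded energies nor a logarithmic factor is needed. For $p>1$, their rate extends to the larger range $D_2>d-2p$.

### 3.2 Rewards that avoid hyperplanes

Call a measure on $\mathbb R^d$ *diffuse* if every affine hyperplane has measure zero. Examples include measures with densities, uniform measures on spheres ($d\ge2$), and products of atomless measures on the line. A diffuse measure can have Hausdorff dimension zero, and its Fourier transform need not decay.

Split the reward measure of each transition as
$$\sum_a\pi(a\mid s)\,P(\,\cdot\times\{s'\}\mid s,a)=\mu^{\flat}_{ss'}+\mu^{\circ}_{ss'},$$
where the *flat* part $\mu^\flat_{ss'}$ is carried by countably many hyperplanes and $\mu^\circ_{ss'}$ is diffuse. To obtain this split, take a countable union of hyperplanes of maximal mass. Let $\beta$ be the spectral radius of the matrix $B=(\mu^\flat_{ss'}(\mathbb R^d))_{s,s'}$, and put
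$$\sigma=\log\beta/\log\gamma\in[0,\infty].$$

**Theorem 3.3.** For every kernel $P$ and every $\theta\le1/2$,
$$\varphi_P(\theta)\le(d\theta-\sigma)_+,\qquad\text{and hence}\qquad\theta_*(P)\ge\min\Big\{\frac12,\frac{1+\sigma}d\Big\}.$$
Both are equalities if all flat parts are concentrated at the zero reward. In particular, if all rewards are diffuse, then $D_2=d$ and FDE has expected $\mathbb W_{1,\infty}$-error $O(N^{-1/2})$, for every $d$ and every $\gamma\in(0,1)$.

The proof is in Appendix A.4. It rests on the following Fourier estimate, proved in Appendix B. We write $|E|$ for Lebesgue measure and $\hat\mu(\xi)=\int e^{\mathrm i\langle\xi,y\rangle}d\mu(y)$.

**Proposition 3.4.** Let $\mu_1,\dots,\mu_M$ be diffuse probability measures on $[0,1]^d$, and let $F=\max_i|\hat\mu_i|$. Fix $\lambda\in(0,1)$ and $\alpha>0$, and set
$$J_n(\xi)=\#\{0\le t<n:F(\lambda^t\xi)<\alpha\}.$$
Then, uniformly in $0\le j\le n$,
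$$\big|\{\xi:|\xi|_\infty\le\lambda^{-n},\ J_n(\xi)\le j\}\big|\le\lambda^{-dj}e^{o(n)}.$$

The closest earlier estimates are those of Kaufman [7] and Tsujii [15], who prove some power decay for self-similar measures outside a sparse set of frequencies. Mosquera and Shmerkin [11] use such estimates to show that the correlation dimension of Bernoulli convolutions tends to one as $\gamma\to1$. For diffuse rewards, Proposition 3.4 gives full dimension at each fixed $\gamma$.

## 4 Examples

Table 1 lists four families whose exponents are explicit.

**Table 1.** Exact local minimax exponents in $\mathbb W_{1,\infty}$.

| Environment | $D_2$ | $\theta_*$ |
|---|---|---|
| Has an absorbing state with zero reward | $0$ | $1/\max\{2,d\}$ |
| All rewards diffuse | $d$ | $1/2$ |
| Each reward is zero with probability $\gamma^\sigma$ and otherwise diffuse | $\min\{d,2\sigma\}$ | $\min\{1/2,(1+\sigma)/d\}$ |
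| One state, reward uniform on $\{0,1\}^d$, $\gamma\le1/2$ | $d\log2/\log(1/\gamma)$ | $1/\max\{2,d-D_2\}$ |

In the first row, one return law is a point mass, and we recover the classical rate. The next two rows follow from Theorem 3.3. With sparse rewards, the exponent is $1/2$ exactly when the probability of a zero reward is at most $\gamma^{d/2-1}$.

For the last row, let the reward coordinates be independent Bernoulli$(u)$ variables. When $\gamma\le1/2$, distinct reward sequences of length $k$ give discounted sums at least $\gamma^{k-1}$ apart in some coordinate. These sums lie in distinct cubes of $\mathcal G_{\gamma^k}$, so (3) below gives
$$D_q=\frac{d\,\log\{u^q+(1-u)^q\}}{(q-1)\log\gamma}.$$
The table shows the case $u=1/2$.

The last two rows attain the two ends of (2). For example, with $d=10$ and $D_2=4$, their exponents are $3/10$ and $1/6$. The correlation dimension therefore locates the threshold but does not determine the rate below it.

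## 5 Discussion

The $L^q$ dimensions of the return determine how far tabular Wasserstein-1 guarantees can be improved. FDE on the full model is optimal in exponent near every kernel, so a different divergence or an added smoothing step cannot improve that exponent.

The results have limitations. First, Theorem 3.1 identifies exponents and does not settle subpolynomial factors. Second, its lower bound is local minimax. At a single kernel, such as one with finitely many reward values, FDE can converge faster. Third, the constants and the neighborhood depend on the kernel, and the compactness argument behind Proposition 3.4 gives no explicit constant. Finally, for $p>1$ we prove only an upper bound.

## Appendix A. Technical proofs

Write $Z_k=\sum_{t<k}\gamma^tR_t$, so that $|Z-Z_k|_\infty\le H\gamma^k$. We use three elementary facts.

**(G1)** Let $K\ge1$ and $\delta/K\le\delta'\le K\delta$. If $|X-Y-z|_\infty\le K\delta$ almost surely for a constant $z$, then $\|X\|_{q,\delta}\le C(d,K)\|Y\|_{q,\delta'}$.

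To see this, link $Q\in\mathcal G_\delta$ with $Q'\in\mathcal G_{\delta'}$ when $\mathbb P(X\in Q,Y\in Q')>0$. Each cube has at most $C(d,K)$ links. Hence $\mathbb P(X\in Q)^q\le C^{q-1}\sum_{Q'\text{ linked to }Q}\mathbb P(Y\in Q')^q$, and we sum over $Q$.

**(G2)** The map $\nu\mapsto\|\nu\|_{q,\delta}$ is convex. By Hölder's inequality, $\theta\mapsto\log L_\theta(\nu,\delta)$ is convex, and $L_0=1$.

**(G3)** If $E$ is a union of cubes of $\mathcal G_\delta$, then $\nu(E)\le|E|^\theta L_\theta(\nu,\delta)$, again by Hölder's inequality.

### A.1 Proof of Lemma 2.2

Let $u_k(P)$ be the maximum of $\|Z_k\|_{q,\gamma^k}$ over starting states, with all actions drawn from $\pi$.

Given $Z_k\in Q$ for $Q\in\mathcal G_{\gamma^k}$, the Markov property shows that the law of $Z_{k+l}$ is a mixture of translates of $l$-step return laws scaled by $\gamma^k$. By (G1) and (G2), its $\|\cdot\|_{q,\gamma^{k+l}}$ norm is at most $Cu_l$. Each $Q'\in\mathcal G_{\gamma^{k+l}}$ can be reached from only boundedly many $Q$. Therefore
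$$\sum_{Q'}\mathbb P(Z_{k+l}\in Q')^q\le C^{q-1}\sum_Q\mathbb P(Z_k\in Q)^q\sum_{Q'}\mathbb P(Z_{k+l}\in Q'\mid Z_k\in Q)^q.$$
This gives $u_{k+l}\le C_0u_ku_l$, where $C_0\ge1$ depends only on $d$ and $\gamma$.

By Fekete's lemma, $k^{-1}\log u_k$ has a limit. By (G1), $u_k$ is comparable to $\max_s\|\kappa_{P,s}\|_{q,\delta}$ for $\gamma^{k+1}<\delta\le\gamma^k$. Hence $\varphi_P$ exists and
$$u_k(P)=\gamma^{k(d\theta-\varphi_P(\theta)+o(1))}. \tag{3}$$
Convexity follows from (G2). The bound $\varphi_P\le d\theta$ follows from $\|\nu\|_{q,\delta}\le1$. Applying (G3) to the cubes that meet $[0,H]^d$ gives $\varphi_P\ge0$.

Now let $b>\varphi_P(\theta)$. By (3), we can fix $k$ with $C_0u_k(P)<\gamma^{k(d\theta-b)}$. For $P'\in\mathcal B(P,\varepsilon)$, the laws of $Z_k$ under $P$ and $P'$ differ by at most $k\varepsilon$ in total variation. So $u_k(P')\le u_k(P)+2k\varepsilon$, and the strict inequality persists for small $\varepsilon$. Submultiplicativity gives $u_{jk}(P')\le\gamma^{jk(d\theta-b)}$ for all $j\ge0$. Finally, (G1) extends the bound to the full return and to all $\delta\le H$. ∎

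### A.2 Proof of Theorem 3.1(a)

We use two standard inequalities. With $\delta_j=2H\cdot2^{-j}$, all $\nu,\nu'\in\mathcal P$ satisfy
$$\mathbb W_p^p(\nu,\nu')\le C\sum_{j\ge1}\delta_j^{\,p}\sum_{Q\in\mathcal G_{\delta_j}}|\nu(Q)-\nu'(Q)|; \tag{4}$$
see [3] or [17, Proposition 1]. For independent centered variables and $1\le q\le2$, we have $\mathbb E|\sum_iX_i|^q\le2\sum_i\mathbb E|X_i|^q$ [16].

Choose $b$ with $\varphi_P(\theta)<b<p$, and take $P'$ in the neighborhood given by Lemma 2.2. Fix $(s,a)$ and condition on its being observed $n\ge1$ times. Then
$$\Delta:=\hat{\mathcal T}\Upsilon_{P'}(s,a)-\Upsilon_{P'}(s,a)=\frac1n\sum_{i=1}^n(\Psi_i-\mathbb E\Psi_i),$$
where the $\Psi_i$ are independent and identically distributed backups of $\Upsilon_{P'}$. Each is a translate of some $\kappa_{P',s'}$ scaled by $\gamma$. By (G1) and Lemma 2.2, $\|\Psi_i\|_{q,\delta}\le C\delta^{d\theta-b}$ for $\delta\le H$.

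The moment inequality gives
$$\mathbb E\sum_{Q\in\mathcal G_\delta}|\Delta(Q)|^q\le8n^{1-q}\,\mathbb E\|\Psi_1\|_{q,\delta}^q.$$
At most $C\delta^{-d}$ cubes contribute. Hölder's and Jensen's inequalities therefore yield
$$\mathbb E\sum_{Q\in\mathcal G_\delta}|\Delta(Q)|\le Cn^{-\theta}\delta^{-b}.$$

Since $b<p$, the series (4) converges, and the conditional expectation of $\mathbb W_p^p$ at $(s,a)$ is at most $C(n+1)^{-\theta}$. This also holds for $n=0$. The count $n$ is binomial, so $\mathbb E(n+1)^{-1}\le(Np_{\min})^{-1}$. Summing over $(s,a)$ and using Jensen's inequality gives
$$\mathbb E\,\mathbb W_{p,\infty}(\hat{\mathcal T}\Upsilon_{P'},\Upsilon_{P'})\le C(Np_{\min})^{-\theta/p}.$$
The result follows from (1). ∎

### A.3 Proof of Theorem 3.1(b)

#### A.3.1 Outline of proof

We first find a set of volume at most $1/N$ that carries enough return mass. We then add $2N$ random reward values to the kernel, at least half of which are never observed. Each unobserved value creates a translate of the set, and one Lipschitz function detects all these translates together. The added rewards can recur along a trajectory. Comparison with independent copies of them cancels the unwanted terms.

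#### A.3.2 A small set with large mass

**Lemma A.1.** Suppose that $\varphi_P$ is differentiable at $\theta\in(0,1)$ and $\varphi_P(\theta)>1$. For all large $N$, there are $\delta\in[1/N,1]$, a state $s_*$, and a union $E\subset[0,H+1]^d$ of cubes of $\mathcal G_\delta$ such that
$$|E|\le1/N,\qquad\delta\,\kappa_{P,s_*}(E)\ge N^{-\theta}.$$

*Proof.* For small $\delta$, choose $s_*$ to maximize $L_\theta(\kappa_{P,s},\delta)$. List the positive cube masses as $m_1\ge\dots\ge m_K$, where $K\le C\delta^{-d}$. Since $\sum_{i\le K}1/i\le1+\log K$, some $i$ satisfies
$$im_i^q\ge\frac{\sum_jm_j^q}{1+\log K}.$$
Let $E$ be the union of the first $i$ cubes, and put $w=\kappa_{P,s_*}(E)\ge im_i$. Then
$$w|E|^{-\theta}\ge\delta^{-d\theta}i^{1/q}m_i\ge\delta^{-\varphi_P(\theta)+o(1)}. \tag{5}$$

For fixed small $h$ of either sign, (G3) gives $w|E|^{-\theta-h}\le\delta^{-\varphi_P(\theta+h)+o(1)}$. Write $|E|=\delta^x$ and divide by (5) to obtain
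$$hx\le\varphi_P(\theta+h)-\varphi_P(\theta)+o(1).$$
Hence $x\to b:=\varphi_P'(\theta)$ as $\delta\to0$. By convexity, $b\ge\varphi_P(\theta)/\theta>1$. Now (5) gives $\delta w\ge\delta^{b\theta+1-\varphi_P(\theta)+o(1)}$.

Choose $b'\in(1,b)$ with $b'\theta>b\theta+1-\varphi_P(\theta)$, and set $\delta=N^{-1/b'}$. Both conclusions hold for large $N$. ∎

#### A.3.3 The case $\theta_*<1/2$

A convex function is differentiable outside a countable set. It therefore suffices to prove
$$\mathcal R_N(P,\varepsilon)\ge cN^{-\theta}/\log^2N$$
for large $N$ at each point of differentiability $\theta\in(\theta_*,1/2)$. Take $\delta,s_*,E$ from Lemma A.1, and let $w=\kappa_{P,s_*}(E)\ge N^{-\theta}$.

**Step 1: the prior.** Put $\ell=\lceil\log_{1/\gamma}(2HN)\rceil$ and $\varepsilon_N=1/(2\ell)$. Then $H\gamma^\ell\le1/(2N)\le\delta/2$. Let $X_1,\dots,X_{2N}$ and $X_1',\dots,X_{2N}'$ be independent and uniform on $[0,1]^d$. Fix a pair $(s_0,a_0)$ and change $P$ only there:
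$$P_X(\cdot\mid s_0,a_0)=(1-\varepsilon_N)P(\cdot\mid s_0,a_0)+\varepsilon_N\,\mathrm{Unif}\{(X_1,s_*),\dots,(X_{2N},s_*)\}.$$
For large $N$, every $P_X$ belongs to $\mathcal B(P,\varepsilon)$.

Give a transition the label $i$ when it selects $(X_i,s_*)$, and the label $0$ when it is drawn from $P$. The states, actions, labels and label-$0$ rewards can all be generated independently of $X$. Let $I\subset\{1,\dots,2N\}$ be the set of labels absent from the data. Then $|I|\ge N$.

**Step 2: the test function.** Define
$$g(z)=\big(\delta-\operatorname{dist}_\infty(z,\gamma E)\big)_+,\qquad f(z)=\sum_{i\in I}\{g(z-X_i)-g(z-X_i')\}.$$
The function $g$ is 1-Lipschitz, and its closed support $G$ satisfies $|G|\le3^d/N$.

Given the data, their labels and the estimator's randomization, the points $(X_i,X_i')_{i\in I}$ remain independent and uniform. Thus every estimator satisfies
$$\mathbb E\int f\,d\hat\Upsilon(s_0,a_0)=0. \tag{6}$$

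**Step 3: the true law correlates with $f$.** Run a fresh trajectory of $P_X$ from $(s_0,a_0)$. The set $I$ is independent of $X$, $X'$ and this trajectory. By symmetry,
$$\mathbb Ef(Z_\ell)=\mathbb E|I|\cdot\mathbb E\{g(Z_\ell-X_1)-g(Z_\ell-X_1')\}.$$
Let $U$ be the event that label $1$ occurs in the first $\ell$ steps. Outside $U$, the sum $Z_\ell$ does not involve $X_1$, so the two terms have equal expectations there. Since $X_1'$ is independent of the trajectory,
$$\mathbb E\{g(Z_\ell-X_1');U\}\le\mathbb P(U)\,\delta|G|\le\frac{\ell\varepsilon_N}{2N}\cdot\frac{3^d\delta}N.$$

For the other term, keep only trajectories whose first $\ell$ labels are $1,0,\dots,0$. The first label has probability $\varepsilon_N/(2N)$. Restricted to zero labels, the law of the next $\ell-1$ steps dominates their law under $P$ from $s_*$, multiplied by $(1-\varepsilon_N)^{\ell-1}\ge1/2$.

On these trajectories, $Z_\ell-X_1=\gamma Z'_{\ell-1}$, where $Z'_{\ell-1}$ is the truncated return from $s_*$. Under $P$, the full return $Z'$ lies in $E$ with probability $w$. In that case $g(\gamma Z'_{\ell-1})\ge\delta-H\gamma^\ell\ge\delta/2$. Hence
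$$\mathbb E\{g(Z_\ell-X_1);U\}\ge\frac{\varepsilon_N}{2N}\cdot\frac{\delta w}4.$$
For large $N$, we have $3^d\ell/N\le w/8$. Combining these bounds gives
$$\mathbb Ef(Z_\ell)\ge\frac{\varepsilon_N\delta w}{16}\ge\frac{N^{-\theta}}{32\ell}. \tag{7}$$

**Step 4: the Lipschitz constant.** Let $\Lambda\le4N$ be the largest number of the closed sets $X_i+G$ and $X_i'+G$ that share a point. Then $f$ is locally, and hence globally, $\Lambda$-Lipschitz.

For a fixed $Q\in\mathcal G_\delta$, we have $|Q-G|\le4^d/N$. The number of these sets that meet $Q$ is therefore binomial with mean at most $4^{d+1}$. Its exponential moment is bounded by a constant. Only $CN^d$ cubes can be met, so
$$\mathbb P\{\Lambda>(d+3)\log N\}\le CN^{-3}.$$

Given $X$, the law of $Z_\ell$ is within $\sqrt d/(2N)$ of $\Upsilon_{P_X}(s_0,a_0)$ in $\mathbb W_1$. All Wasserstein distances in $\mathcal P$ are at most $H\sqrt d$. Thus (6) and (7) imply
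$$\frac{N^{-\theta}}{32\ell}\le(d+3)\log N\,\Big\{\mathbb E\,\mathbb W_{1,\infty}(\hat\Upsilon,\Upsilon_{P_X})+\frac{\sqrt d}{2N}\Big\}+CN^{-2}.$$
The average risk over $X$ is therefore at least $cN^{-\theta}/\log^2N$, as required.

#### A.3.4 The case $\theta_*=1/2$

Assume $\varepsilon\le1$. At $(s_0,a_0)$, replace a fraction $\varepsilon$ of the kernel by a transition to $s_0$ with reward $(V,0,\dots,0)$. Here $V$ is Bernoulli$(1/2\pm h)$ and $h=1/(8\sqrt N)$.

The two resulting kernels have the same state dynamics, and their mean returns at $(s_0,a_0)$ differ by at least $2\varepsilon h$. Their return laws are thus at least $2\varepsilon h$ apart in $\mathbb W_1$. The Kullback–Leibler divergence between the two samples is at most $4Nh^2/(1/4-h^2)<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The triangle inequality then shows that the two risks of any estimator sum to at least $\varepsilon h$. Hence $\mathcal R_N(P,\varepsilon)\ge\varepsilon/(16\sqrt N)$. ∎

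### A.4 Proof of Theorem 3.3

If there is no diffuse part, then $\sigma=0$ and the upper bound on $\varphi_P$ is in Lemma 2.2. Otherwise, fix $m\ge1$ and put $\lambda=\gamma^m$ and $\alpha=\lambda^d$. Apply Proposition 3.4 to the laws of $\gamma^iR$, where $0\le i<m$ and $R$ follows a normalized nonzero $\mu^\circ_{ss'}$.

Mark each transition as flat or diffuse according to the part that generates its reward. Conditionally on all states and marks, the rewards are independent. Let $\nu$ be the conditional law of $Z$.

Divide the first $mn$ steps into $n$ blocks of length $m$, and let $K$ count the blocks with no diffuse mark. Any other block $t$ contributes a factor of modulus at most $F(\lambda^t\xi)$ to $\hat\nu(\xi)$. Hence $|\hat\nu(\xi)|\le\alpha^{(J_n(\xi)-K)_+}$, and
$$\int_{|\xi|_\infty\le\lambda^{-n}}|\hat\nu(\xi)|^2d\xi\le e^{o(n)}\sum_{j=0}^n\lambda^{-dj}\lambda^{2d(j-K)_+}\le e^{o(n)}\lambda^{-dK}.$$
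The $o(n)$ term is deterministic.

The Fejér identity, with $\operatorname{sinc}x=\sin x/x$, gives
$$\int|\hat\nu(\xi)|^2\prod_{i=1}^d(1-\delta|\xi_i|)_+\,d\xi=\delta^{-d}\iint\prod_{i=1}^d\operatorname{sinc}^2\!\Big(\frac{x_i-y_i}{2\delta}\Big)d\nu(x)\,d\nu(y)\ge cL_{1/2}(\nu,\delta)^2.$$
By (G2), $L_\theta\le L_{1/2}^{2\theta}$ for $\theta\le1/2$. Therefore $L_\theta(\nu,\lambda^n)\le e^{o(n)}\lambda^{-d\theta K}$.

Let $\beta_m$ be the largest row sum of $B^m$. Given the past, a block has no diffuse mark with probability at most $\beta_m$. Convexity in $\nu$ now yields
$$L_\theta(\kappa_{P,s},\lambda^n)\le e^{o(n)}\,\mathbb E\lambda^{-d\theta K}\le e^{o(n)}(1+\beta_m\lambda^{-d\theta})^n.$$
It follows that
$$\varphi_P(\theta)\le\frac{\log(1+\beta_m\gamma^{-md\theta})}{m\log(1/\gamma)}.$$
Since $\beta_m^{1/m}\to\beta$, letting $m\to\infty$ proves $\varphi_P(\theta)\le(d\theta-\sigma)_+$.

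If all flat rewards are zero, some starting state has $\mathbb P(Z_k=0)\ge\beta_k\ge\beta^k$. Then $u_k\ge\beta^k$, and (3) gives $\varphi_P(\theta)\ge d\theta-\sigma$. Together with $\varphi_P\ge0$, this proves equality. If all rewards are diffuse, then $\varphi_P(1/2)=0$, and Theorem 3.1(a) applies with $\theta=1/2$ and $p=1$. ∎

## Appendix B. Auxiliary proofs for Appendix A

We use the notation of Proposition 3.4. The proof turns entropy into recurrence under translations, an idea in the spirit of Host [6]. The first lemma shows that such recurrence forces the Fourier transform of a diffuse measure to be small.

### B.1 Nearby frequencies at a random scale

**Lemma B.1.** Along a sequence $n\to\infty$, let $\tau_n$ be uniform on $\{0,\dots,n-1\}$. Let $\xi_n$ and $\xi_n'$ be random vectors with the same law, each separately independent of $\tau_n$. Suppose that $\eta_n=\lambda^{\tau_n}(\xi_n'-\xi_n)$ satisfies $|\eta_n|\le b$ for a constant $b>0$. Then
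$$|\eta_n|\,F(\lambda^{\tau_n}\xi_n)\to0\quad\text{in probability}.$$

*Proof.* **Step 1: a stationary limit.** Let $\mu=M^{-1}\sum_i\mu_i$. The set $\mathcal K=\{f\in L^2(\mu;\mathbb C):|f|\le1\}$ is compact and metrizable in the weak topology. Put $\chi_\zeta(y)=e^{\mathrm i\langle\zeta,y\rangle}$. Every subsequence has a further subsequence along which
$$\Big((\chi_{\lambda^{\tau_n+k}\xi_n})_{k\in\mathbb Z},\ (\chi_{\lambda^{\tau_n+k}\xi_n'})_{k\in\mathbb Z},\ \eta_n\Big)$$
converges in law in $\mathcal K^{\mathbb Z}\times\mathcal K^{\mathbb Z}\times\mathbb R^d$. Call the limit $((f_k),(f_k'),\eta)$.

The laws of $\tau_n$ and $\tau_n+1$ differ by $1/n$ in total variation. Hence $(f_k)$ is stationary, and $(f'_k)$ has the same law. The map $(\zeta,f)\mapsto\chi_\zeta f$ is continuous on $\mathbb R^d\times\mathcal K$, so almost surely
$$f_k'=\chi_{\lambda^k\eta}f_k\quad\text{for all }k. \tag{8}$$
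Since $\mu_i\le M\mu$, the map $f\mapsto\max_i|\int f\,d\mu_i|$ is continuous on $\mathcal K$. It thus suffices to prove that $f_0=0$ almost surely on $\{\eta\ne0\}$. Suppose this fails.

For $f\in\mathcal K$, define $f(y)$ as the limit of its $\mu$-averages over the dyadic cubes containing $y$, and as zero if this limit is undefined. By martingale convergence, this is a version of $f$. It is jointly measurable in $(f,y)$. By Fubini's theorem, (8) holds almost surely at $\mu$-almost every $y$.

**Step 2: a minimal subspace.** Choose a linear subspace $U$ of least dimension for which
$$\mathcal F=\{\eta\in U\setminus\{0\},\ f_0\ne0\}$$
has positive probability. By minimality, $\mathbb P(\mathcal F,\ \langle\eta,u\rangle=0)=0$ for every unit vector $u\in U$. Compactness of the unit sphere and Fatou's lemma give
$$\omega(a):=\sup_{u\in U,\,|u|=1}\mathbb P(\mathcal F,\ |\langle\eta,u\rangle|\le a)\longrightarrow0\quad\text{as }a\downarrow0.$$

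**Step 3: averaging over scales.** Let $\mathcal I$ be the invariant $\sigma$-field of $(f_k)$, and let $g(y)=\mathbb E[\,|f_0(y)|\mid\mathcal I\,]$. By stationarity, the error
$$e_m(y)=\mathbb E\Big|\frac1m\sum_{i=0}^{m-1}|f_{k+i}(y)|-g(y)\Big|$$
does not depend on $k$. It tends to zero by the mean ergodic theorem.

The variable $\int g\,d\mu=\mathbb E[\|f_0\|_{L^1(\mu)}\mid\mathcal I]$ is almost surely positive on $\{f_0\ne0\}$. Therefore
$$c_0:=\int\mathbb E[g(y);\mathcal F]\,d\mu(y)>0.$$
Fix $m$ and $a>0$ such that $\int e_m\,d\mu\le c_0/4$ and $\omega(a)\le c_0/4$.

**Step 4: two nearby points.** Independently of the limit variables, draw $Y\sim\mu$. Then draw $Y'$ from $\mu$ conditioned on the cube of $\mathcal G_{2^{-j}}$ that contains $Y$. Both points have law $\mu$.

Let $V$ be the orthogonal projection of $Y-Y'$ onto $U$. The set $Y+U^\perp$ lies in a hyperplane and $\mu$ is diffuse, so $V\ne0$ almost surely. Choose the integer $k=k(Y,Y')$ with $\lambda<\lambda^kb|V|\le1$.

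Let $\mathcal F'=\mathcal F\cap\{|\langle\eta,V\rangle|>a|V|\}$. On this event, $\langle\eta,Y-Y'\rangle=\langle\eta,V\rangle$. For $0\le i<m$, the phase $\lambda^{k+i}\langle\eta,Y-Y'\rangle$ then has modulus between $\lambda^ma/b$ and $1$. Thus
$$|\chi_{\lambda^{k+i}\eta}(Y)-\chi_{\lambda^{k+i}\eta}(Y')|\ge c_1:=\frac{\lambda^ma}{2b}.$$
By (8) and the triangle inequality,
$$c_1|f_{k+i}(Y)|\,\mathbf 1_{\mathcal F'}\le|f_{k+i}(Y)-f_{k+i}(Y')|+|f'_{k+i}(Y)-f'_{k+i}(Y')|.$$

Average over $i$ and take expectations, first conditionally on $(Y,Y')$ so that $k$ is fixed. By Steps 2 and 3, the left side has expectation at least $c_1(c_0-c_0/4-c_0/4)$. By stationarity, the right side has expectation $2\,\mathbb E|f_0(Y)-f_0(Y')|$. Hence
$$\frac{c_0c_1}2\le2\,\mathbb E|f_0(Y)-f_0(Y')|\le4\,\mathbb E\big\|f_0-\mathbb E_\mu[f_0\mid\mathcal G_{2^{-j}}]\big\|_{L^1(\mu)}.$$
The left side is positive and does not depend on $j$. The right side tends to zero by martingale and dominated convergence. This is a contradiction. ∎

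### B.2 Proof of Proposition 3.4

Suppose the claim fails. Then there are $c>0$, a sequence $n\to\infty$ and integers $j_n$ such that
$$E_n=\{\xi:|\xi|_\infty\le\lambda^{-n},\ J_n(\xi)\le j_n\}$$
satisfies
$$\log|E_n|\ge dj_n\log(1/\lambda)+cn. \tag{9}$$
Let $\xi$ be uniform on $E_n$. Let $Q_t$ be the cube of $\mathcal G_{\lambda^{-t}}$ that contains $\xi$, and let $h_t$ be the Shannon entropy of $Q_t$. Then
$$h_t\ge\log|E_n|-dt\log(1/\lambda)\quad\text{for all }t,\qquad h_t\le d\log3\quad\text{for }t\ge n. \tag{10}$$

Fix $\ell\ge1$. Draw $\tau$ uniformly from $\{0,\dots,n-1\}$, independently of $\xi$. Then draw $\xi'$ uniformly from $E_n\cap Q_{\tau+\ell}$. Given $\tau$, the point $\xi'$ is uniform on $E_n$. Also $\eta=\lambda^\tau(\xi'-\xi)$ satisfies $|\eta|_\infty\le\lambda^{-\ell}$. Lemma B.1 and the definition of $E_n$ therefore give
$$\mathbb P(|\eta|_\infty>1)\le\mathbb P\{F(\lambda^\tau\xi)<\alpha\}+o(1)\le j_n/n+o(1). \tag{11}$$

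Condition on $\tau=t$. Given $Q_{t+\ell}$, the cube $Q_t$ is independent of $\xi'$. If $|\eta|_\infty\le1$, then $\xi'$ confines $Q_t$ to $3^d$ possibilities. In all cases, $Q_{t+\ell}$ confines it to at most $3^d\lambda^{-d\ell}$ possibilities. Revealing whether $|\eta|_\infty>1$ costs entropy at most $\log2$. Writing $\mathrm{Ent}$ for conditional entropy, we obtain
$$h_t-h_{t+\ell}\le\mathrm{Ent}(Q_t\mid Q_{t+\ell},\xi')\le\log(2\cdot3^d)+d\ell\log(1/\lambda)\,\mathbb P(|\eta|_\infty>1\mid\tau=t).$$

Sum over $t<n$. The left side telescopes, and by (10) its sum is at least $\ell\log|E_n|-O(1)$ for fixed $\ell$. Dividing by $n\ell$ and using (11) yields
$$\frac{\log|E_n|}n\le\frac{\log(2\cdot3^d)}\ell+\frac{dj_n\log(1/\lambda)}n+o(1).$$
For large $\ell$, this contradicts (9). ∎
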